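# A Fixed-Block Ordered Data Estimator for Multivariate Inverse Density Weighted Expectations under Minimal Sobolev Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the integral of a conditional expectation when the regressor has an unknown density, bounded above and away from zero on a $d$-dimensional cube, and the outcome has finite variance. Our estimator sorts the data into blocks whose size does not depend on the sample size. It is root $n$ consistent and asymptotically normal whenever the Sobolev orders of the density and the conditional mean sum to at least $d/2$. A large fixed block size brings its variance arbitrarily close to the efficiency bound, and the variance can be consistently estimated. If the orders sum to less than $d/2$, no estimator is root $n$ consistent throughout the model. If both equal $d/4$, no estimator is efficient throughout the model. For a scalar regressor, the limit laws of Lewbel and Schennach (2007) hold under the same condition.

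JEL codes: C13, C14, C21

Keywords: Semiparametric, Conditional Expectation, Spacings, Statistically Equivalent Blocks, Double Robustness.

## 1 Introduction

Let $(x_1,y_1),\ldots,(x_n,y_n)$ be iid, where $y$ is scalar and $x$ has an unknown density $f$ on $Q=[0,1]^d$. Write $g(x)=E[y|x]$ and $v(x)=\mathrm{Var}[y|x]$. For a known bounded function $\omega$, such as the indicator of a region, the parameter of interest and its efficiency bound are

$$\theta=E\left[\frac{\omega(x)y}{f(x)}\right]=\int_Q\omega g,\qquad \sigma^2=E\left[\frac{\omega^2(x)v(x)}{f^2(x)}\right]. \tag{1}$$

For $d=1$ and $\omega=1$, Lewbel and Schennach (2007) sort the data by $x$ and form

$$\tilde\theta=\sum_{i=1}^{n-1}y_{[i]}(x_{[i+1]}-x_{[i]}),\qquad \check\theta=\sum_{i=1}^{n-1}\frac{y_{[i]}+y_{[i+1]}}2(x_{[i+1]}-x_{[i]}). \tag{2}$$

They obtain root $n$ normal limits, with variances $2\sigma^2$ and $3\sigma^2/2$, when $f$ and $g$ are *each* Hölder continuous of order above $1/2$. They close by asking whether a fixed number of neighbors can give the root $n$ rate when $d>1$.

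We prove a limit theorem of this kind for every $d$. With $f$ bounded above and away from zero and $E[y^2]<\infty$, it requires only that the Sobolev orders of $f$ and $g$ *sum* to at least $d/2$. Equality is allowed, either order may be zero, and neither needs to be known.

The estimator is built as follows. Let $r=\lceil d/2\rceil$. Let $\mathcal P$ be the space of polynomials of total degree less than $r$, let $D$ be its dimension, and let $\psi$ be a vector forming an orthonormal basis of $\mathcal P$ in $L^2(Q)$. Fix integers

$$m\ge (r-1)(D+4)+1,\qquad k=3m. \tag{3}$$

*Sorting.* For $n\ge k$, put $M=\lfloor (n+1)/(k+1)\rfloor$ and keep the first $M(k+1)-1$ observations. Give $Q$ the label $M$. A box with label $\ell$ has $\ell(k+1)-1$ observations in its interior. If $\ell\ge2$, sort them along the longest side of the box, taking the first such side in case of a tie. Cut the box across that side at the observation of rank $\lfloor\ell/2\rfloor(k+1)$, and give the lower and upper parts the labels $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. Repeating this yields $M$ boxes, called *blocks*, each with exactly $k$ interior observations.

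*Summing.* Rescale a block $B$ to $Q$, coordinate by coordinate. Write $u_i$ for the rescaled $x_i$, and $\varphi_B$ for the rescaled restriction of a function $\varphi$ to $B$. Divide the $k$ observations, in their original sample order, into groups $I_1,I_2,I_3$ of size $m$. Let $\hat g\in\mathcal P$ be the least squares fit of $y_i$ on $\psi(u_i)$ in $I_1$, and let

$$\hat q(u)=\sum_{j=0}^{r-1}\binom mj^{-1}\sum_{J\subset I_2,\ |J|=j}\ \prod_{i\in J}\big(1-\psi(u)'\psi(u_i)\big). \tag{4}$$

Let $T_B$ be the average, over the three cyclic rotations of the groups, of

$$\int_Q\omega_B\hat g+\frac1m\sum_{i\in I_3}\omega_B(u_i)\,\hat q(u_i)\,\big(y_i-\hat g(u_i)\big). \tag{5}$$

With $|B|$ denoting volume, the estimator is

$$\hat\theta=\sum_B|B|\,T_B=\sum_{i=1}^nw_iy_i. \tag{6}$$

The weights $w_i$ depend on the data only through the regressors. When $d\le2$ and $\omega=1$, $T_B$ is just the mean of $y$ in the block.

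To see why this works, note that the volume of a block plays the part of a spacing, and accounts for the level of $f$ on the block. What remains is the density $p$ of the $u_i$, which is typically close to one. The statistic $\hat q$ is unbiased for a truncated geometric series approximating $1/p$. Neither $\hat g$ nor $\hat q$ is consistent, because $m$ is fixed. But the bias of (5) is a product of their biases, and their noise averages out over blocks.

The closest earlier result is that of Holzmann and Meister (2026). They answer the question of Lewbel and Schennach using polynomial fits on a fixed number of nearest neighbors. Their mean squared error bound is $O(1/n)$ when $g$ alone has Hölder order at least $d/2$, and their bias bound is negligible when that order exceeds $d/2$. Viel, Truquet and Yamane (2025) treat boundary effects. They also obtain the root $n$ rate for simple matching when $d\le4$, $f$ is Lipschitz and $g$ is twice continuously differentiable. Viel (2026) allows unbounded supports. In all of these root $n$ bounds, $g$ must have order at least $d/2$. Here smoothness of $f$ replaces smoothness of $g$ one for one, and a centered normal limit holds at the threshold itself.

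Several ingredients are borrowed. The partition is a $k$-d tree (Bentley, 1975) whose cells are statistically equivalent blocks (Wald, 1943; Tukey, 1947). Fitting two nuisance functions on separate subsamples is the double cross-fitting of Newey and Robins (2018). McClean, Balakrishnan, Kennedy and Wasserman (2024) use it to estimate an expected conditional covariance efficiently when two Hölder orders sum to more than $d/2$, with tuning that depends on $n$. Estimating the terms of a series for an inverse by U-statistics is familiar from Robins, Li, Tchetgen and van der Vaart (2008). Our contribution is to carry out such corrections inside random blocks of fixed size, and to derive the resulting distribution theory.

Section 2 states the results and Section 3 gives examples. All proofs are in the Appendix.

## 2 Asymptotics

### 2.1 Main results

Let $H^s$ be the $L^2$ Sobolev space of order $s\ge0$ on $Q$, with $H^0=L^2$. For $s>0$, let $\mathcal C^s$ be the space of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$. Let $\mathcal C^0$ be the space of bounded measurable functions.

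**Condition 1** *The $(x_i,y_i)$ are iid, $E[y^2]<\infty$, and $\omega$ is bounded and measurable.*

**Condition 2** *The support of $x$ is $Q$, and $0<\underline f\le f\le\bar f<\infty$ on $Q$.*

**Condition 3** *$f\in H^a$ and $g\in H^b$ for some $a,b\ge0$ with $a+b\ge d/2$.*

These conditions do not require $f$, $g$, $v$ or $\omega$ to be continuous, nor $g$ or $v$ to be bounded. For $d=1$ they follow, after rescaling, from those of Lewbel and Schennach (2007).

Let $\tau_k$ be the variance of $T_B$ when $\omega=1$, the $u_i$ are independent and uniform, and the $y_i$ are independent standard normals, independent of the $u_i$. Put $c_k=(k+2)\tau_k$. This number depends only on $d$ and $k$.

**Theorem 1** *Let Conditions 1 through 3 hold, and let $k$ be fixed as in (3).*

*(i) We have*

$$n^{1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,c_k\sigma^2).$$

*Here $1+2/k\le c_k\le1+C_d/k$ for a constant $C_d$ depending only on $d$, and $c_k=1+2/k$ if $d\le2$.*

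*(ii) For all $n\ge k$, $E(\hat\theta-\theta)^2\le C/n$. The constant depends only on $d,k,a,b,\underline f,\bar f$ and on bounds for $|\omega|$, $E[y^2]$, $\|f\|_{H^a}$ and $\|g\|_{H^b}$. This part also holds with $\mathcal C^a,\mathcal C^b$ in place of $H^a,H^b$.*

For scalar $x$, the original estimators already work under Condition 3.

**Theorem 2** *Let $d=1$ and $\omega=1$. Under Conditions 1 through 3, the estimators (2) satisfy $n^{1/2}(\tilde\theta-\theta)\xrightarrow{d}N(0,2\sigma^2)$ and $n^{1/2}(\check\theta-\theta)\xrightarrow{d}N(0,3\sigma^2/2)$.*

In terms of Hölder exponents $h_f$ and $h_g$, the requirement $\min(h_f,h_g)>1/2$ can therefore be replaced by $h_f+h_g>1/2$.

Inference does not require computing $c_k$. For an observation $i$ inside a block, let $i'$ be the next observation of that block, taken cyclically in the original sample order. Define

$$\hat V=\frac n2\sum_iw_i^2\,(y_i-y_{i'})^2, \tag{7}$$

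where the sum is over observations inside blocks.

**Theorem 3** *Under Conditions 1 and 2, $\hat V\xrightarrow{p}c_k\sigma^2$.*

Neither the threshold $d/2$ nor the presence of a variance factor above one is special to our estimator. Take $\omega=1$ and $y\in\{-1,1\}$, so that $(f,g)$ determines the distribution. Let $\mathcal S$ be the set of pairs of $C^\infty$ functions on $Q$ with $\int f=1$, $1/2<f<2$ and $|g|<1/2$. Let $\mathcal M_{a,b}$ be its closure in the norm

$$\|f\|_{H^a}+\|f\|_{\mathcal C^a}+\|g\|_{H^b}+\|g\|_{\mathcal C^b}.$$

**Theorem 4** *Let $\theta_n^*$ be any sequence of estimators, and let $a,b\ge0$. Suppose that either*

*(i) $a+b<d/2$, or*

*(ii) $a=b=d/4$, and $n^{1/2}(\theta_n^*-\theta)\xrightarrow{d}N(0,\sigma^2)$ at every pair in $\mathcal S$.*

*Then there is a fixed pair in $\mathcal M_{a,b}$ at which $n^{1/2}(\theta_n^*-\theta)$ is not bounded in probability.*

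The proof uses the random sign perturbations of Bickel and Ritov (1988), Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), where the same threshold arises for other functionals. Ritov and Bickel (1990) give earlier examples of unattainable information bounds. For the present functional, Holzmann and Meister (2026) give a lower bound when no smoothness is assumed.

By part (ii), the variance $\sigma^2$ cannot be attained throughout Conditions 1 through 3, although Theorem 1 comes arbitrarily close. In particular, the efficient estimator of Lewbel and Schennach, which uses growing spacings, loses root $n$ consistency at some distribution where the estimators (2) remain asymptotically normal.

### 2.2 Extensions

Because $\omega$ needs no smoothness, other supports can be handled piece by piece. Let $S_j=\Phi_j(Q)$, $j=1,\ldots,J$, have disjoint interiors, where each $\Phi_j$ is a known $C^\infty$ diffeomorphism defined near $Q$. Let $n_j$ be the number of $x_i$ in $S_j$. Compute $\hat\theta_j$ and $\hat V_j$ from the corresponding pairs $(\Phi_j^{-1}(x_i),y_i)$, using the weight $(\omega\circ\Phi_j)|\det\nabla\Phi_j|$. Set both to zero if $n_j<k$.

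**Corollary 5** *Let Condition 1 hold, let $x$ have a density $f$ on $\mathbb R^d$, and let $\omega$ vanish outside $\bigcup_jS_j$. Suppose that on each $S_j$ the density is bounded above and away from zero and Condition 3 holds. Then, with $\theta=\int\omega g$,*

$$n^{1/2}\Big(\sum_j\hat\theta_j-\theta\Big)\xrightarrow{d}N(0,c_k\sigma^2),\qquad \sum_{j:\,n_j\ge k}\frac n{n_j}\hat V_j\xrightarrow{p}c_k\sigma^2.$$

This covers a ball together with its boundary, since a ball splits into a central cube and $2d$ curved pieces. It also covers any bounded Borel set on a known neighborhood of whose closure the conditions hold, since small grid cubes can serve as the $S_j$.

## 3 Examples

### 3.1 Latent Means From Binary Responses

Suppose we observe a scalar bid $x$ and the response $I(z>x)$. The latent $z$ is independent of $x$ and takes values in the support of $x$. For an interior point $c$, put $y=I(z>x)-I(x<c)$, so that $\theta=E[z]-c$ when $\omega=1$. This is one of the applications in Lewbel and Schennach (2007).

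Here $g(x)=P(z>x)-I(x<c)$ jumps at $c$, so it is not Hölder continuous. It has bounded variation, however, and so lies in $H^b$ for all $b<1/2$. Under Condition 2, Theorem 2 therefore applies to every distribution of $z$, provided $f\in H^a$ for some $a>0$.

### 3.2 Two to Four Regressors

Let Conditions 1 and 2 hold. For $d=2$ and $\omega=1$, the estimator is the sum of block areas times block means. If $g$ is Lipschitz, its limit is $N(0,(1+2/k)\sigma^2)$ with no smoothness of $f$.

For $d=3$ and $d=4$, the fits are linear, and (3) permits $k=27$ and $k=30$, respectively. In both cases it is enough that $f$ and $g$ be Lipschitz. For a merely Lipschitz $g$, the nearest neighbor bounds cited in Section 1 give only the rates $n^{-1/3}$ and $n^{-1/4}$.

## 4 Conclusion

For a density bounded above and away from zero on a cube, and an outcome with finite variance, blocks of fixed size give root $n$ normal inference for exactly those Sobolev orders at which root $n$ estimation is possible.

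The normal limit is proved at each fixed distribution, and only the mean squared error bound is shown to be uniform. We do not treat densities that approach zero on the region of integration, for which Viel (2026) gives rates. The block size in (3) grows quickly with $d$, and we do not know the smallest size that would suffice.

## Appendix A

Constants $C$ do not depend on $n$ or on the block. They may depend on $d$, $k$, $\underline f$, $\bar f$ and the suprema of the bounded functions involved. Constants $C_d$ depend only on $d$.

Put $\rho=\underline f/\bar f$, $h=n^{-1/d}$, $\varepsilon_i=y_i-g(x_i)$ and $F(B)=\int_Bf$. Let $B(x)$ be the block containing $x$, and let $\zeta(x)$ be its diameter. Write $\bar\varphi_B=\int_Q\varphi_B$, $\mathrm{osc}_B(\varphi)=\|\varphi_B-\bar\varphi_B\|_2$ and $p_B=f_B/\bar f_B$. Let $\Pi$ be the $L^2(Q)$ projection onto $\mathcal P$. Let $\mathcal G$ be generated by the indices and positions of the cutting points and by the index sets of the blocks.

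We use four standard facts.

* **Poincaré inequalities.** On $Q$, $\|\varphi-\Pi\varphi\|_2\le C_d\|\nabla^r\varphi\|_2$ and $\|\varphi-\int\varphi\|_1\le C_d\|\nabla\varphi\|_1$.
* **Gagliardo–Nirenberg inequality** (Nirenberg, 1959). For bounded $\varphi\in H^r(\mathbb R^d)$, $\int|\nabla\varphi|^{2r}\le C_d\|\varphi\|_\infty^{2r-2}\int|\nabla^r\varphi|^2$.
* **Remez inequality** (Brudnyi and Ganzburg, 1973). For $P\in\mathcal P$ and measurable $A\subset Q$, $\sup_Q|P|\le(4d/|A|)^{r-1}\sup_A|P|$.
* **Extension** (Stein, 1970, Chapter VI, and interpolation). There is an extension operator from $Q$ to $\mathbb R^d$ that is bounded on $L^\infty$ and on every $H^s$. Functions in $\mathcal C^s$ have extensions of comparable $\mathcal C^s$ norm supported in a fixed compact set.

**Lemma 6** *Under Conditions 1 and 2:*

*(i) Given $\mathcal G$, the observations inside blocks are independent, and those in $B$ have the law of $(x,y)$ given $x\in B$. The vector of the $F(B)$ is Dirichlet with all parameters equal to $k+1$.*

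*(ii) Uniformly in $x$, $E|B(x)|^j=O(n^{-j})$ for each $j\ge1$, and $E\zeta(x)^{4r}\le Ch^{4r}$.*

*(iii) For $\varphi\in L^1$, $n\sum_BF(B)^2\bar\varphi_B\xrightarrow{p}(k+2)\int\varphi f$.*

**Proof.** (i) Suppose that, given the earlier cuts, a box $A$ with label $\ell$ contains independent observations from the conditional law on $A$. Condition further on the index and position of its cutting point, and on which indices fall on each side. The joint density of the other observations factorizes, so the two parts inherit the same property independently.

By the probability integral transform, the share $\beta$ of $F(A)$ going to the lower part is Beta$(\lfloor\ell/2\rfloor(k+1),\lceil\ell/2\rceil(k+1))$, whatever the earlier cuts. The shares are thus independent, and their products along the tree have the stated Dirichlet law.

(ii) Follow the chain of boxes containing $x$. The ratio $F(A)/\ell$ starts at $1/M$ and ends at $F(B(x))$. Since $E\beta\in[1/3,1/2]$, each cut multiplies this ratio by at most $1+3|\beta-E\beta|$. The conditional $j$-th moment of that factor is at most $1+K_j\ell^{-1/2}$ for some constant $K_j$. Hence $(F(A)/\ell)^j$, divided by the running product of these bounds, is a supermartingale. Each label is at most $2/3$ of the preceding one, so the product is bounded by a constant. This proves the first claim.

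Let $\alpha$ be the ratio of the shortest to the longest side of a box. A cut that retains a fraction $t$ of the longest side leaves a ratio of at least $\min(\alpha,t)$. Also $t\ge\rho\min(\beta,1-\beta)$.

With $j=\lfloor\ell/2\rfloor(k+1)$, the variable $\beta$ is the $j$-th smallest of at most $3j$ uniforms. Therefore $P(\beta\le s)\le(8s)^j$. The same bound holds for the stochastically larger $1-\beta$. Each label occurs at most once in the chain, and whether a box is in the chain is known before it is cut. So, for $s\le1/16$,

$$P\big(\alpha(B(x))\le\rho s\big)\le2\sum_{\ell\ge2}(8s)^{\lfloor\ell/2\rfloor(k+1)}\le8(8s)^{k+1}.$$

By (3), $k+1\ge4r$, so $1/\alpha(B(x))$ has bounded moments of every order below $4r$. Every box satisfies

$$\mathrm{diam}(A)^d\le C_d|A|\,\alpha(A)^{-(d-1)}. \tag{8}$$

Since $4r(d-1)/d<4r$, Hölder's inequality gives the second claim.

(iii) The expected absolute value of the sum is at most $Cn\int E|B(x)|\,|\varphi(x)|dx\le C\|\varphi\|_1$. We may therefore take $\varphi$ continuous.

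Fix $j$, and consider the $2^j$ boxes $A$ present after $j$ rounds of cuts. Represent the $F(B)$ as normalized independent Gamma$(k+1)$ variables. The law of large numbers gives

$$F(A)\xrightarrow{p}2^{-j},\qquad n\sum_{B\subset A}F(B)^2\xrightarrow{p}(k+2)2^{-j}.$$

The shares in these rounds tend to $1/2$. With probability tending to one, every such $A$ thus has $\alpha(A)\ge\rho/3$ and, by (8), diameter at most $C2^{-j/d}$. The sum in (iii) then differs from its claimed limit by at most $o_p(1)$ plus a constant times the modulus of continuity of $\varphi$ at $C2^{-j/d}$. Let $j\to\infty$. ■

For $\varphi\in L^2(\mathbb R^d)$ with Fourier transform $\mathcal F\varphi$, define

$$\Omega(\varphi)^2=\int\min(1,h|\xi|)^{2r}\,|\mathcal F\varphi(\xi)|^2d\xi.$$

**Lemma 7** *Let Conditions 1 and 2 hold. Extend $f$ and $g$ to functions in $L^2(\mathbb R^d)$, with $f$ bounded, and put*

$$U_g=\sum_B|B|\,\|g_B-\Pi g_B\|_2^2,\qquad U_f=\sum_B|B|\big(\|p_B-\Pi p_B\|_2^2+\|p_B-1\|_1^{2r}\big).$$

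*(i) $(EU_g^2)^{1/2}\le C\Omega(g)^2$ and $(EU_f^2)^{1/2}\le C\Omega(f)^2$.*

*(ii) For $\varphi\in L^2$, the quantity $nE\sum_B|B|^2\mathrm{osc}_B(\varphi)^2$ is at most $C\|\varphi\|_2^2$ and tends to zero.*

**Proof.** (i) Take a Schwartz function $\Lambda$ whose Fourier transform has compact support and equals one near zero. Let $\varphi^h$ be the convolution of $\varphi$ with $h^{-d}\Lambda(\cdot/h)$. Then $\|f^h\|_\infty\le C$, and Plancherel's theorem gives

$$\|\varphi-\varphi^h\|_2^2+h^{2r}\|\nabla^r\varphi^h\|_2^2\le C\Omega(\varphi)^2. \tag{9}$$

Applying the Poincaré inequality to each $(\varphi^h)_B$ and undoing the rescaling, we get

$$\sum_B|B|\,\|\varphi_B-\Pi\varphi_B\|_2^2\le2\|\varphi-\varphi^h\|_2^2+C\int_Q\zeta^{2r}|\nabla^r\varphi^h|^2.$$

By Minkowski's inequality, Lemma 6(ii) and (9), the right side has root mean square at most $C\Omega(\varphi)^2$. This handles $U_g$ and the first part of $U_f$.

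For the second part, $\|p_B-1\|_1\le C\|(f-f^h)_B\|_1+C\|\nabla(f^h)_B\|_1$. Since $f-f^h$ is bounded, Jensen's inequality gives

$$\sum_B|B|\,\|p_B-1\|_1^{2r}\le C\|f-f^h\|_2^2+C\int_Q\zeta^{2r}|\nabla f^h|^{2r}.$$

The last integral has root mean square at most $Ch^{2r}\int|\nabla f^h|^{2r}$. By the Gagliardo–Nirenberg inequality and (9), this is at most $C\Omega(f)^2$.

(ii) The quantity is a squared seminorm in $\varphi$, bounded by $n\int E|B(x)|\varphi(x)^2dx\le C\|\varphi\|_2^2$. For Lipschitz $\varphi$ it is at most a constant times $n\int E[|B(x)|\zeta(x)^2]dx=O(h^2)$. Lipschitz functions are dense in $L^2$. ■

The next lemma concerns a single block, so we omit the subscript $B$. Write $T_B=\sum_{i=1}^kW_iy_i$. Each $W_i$ is a function of $u_1,\ldots,u_k$ and is linear in $\omega$.

**Lemma 8** *Let $u_1,\ldots,u_k$ be iid with density $p$ on $Q$, where $\rho\le p\le1/\rho$, and let $\omega$ be bounded.*

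*(i) $E[W_i^4|u_j]\le C$ for all $i,j$, and $EW_i^2\le C\|\omega\|_2^2$. Also $\sum_iW_i=\int\omega$.*

*(ii) For $g\in L^2$,*

$$\Big|E\sum_iW_ig(u_i)-\int\omega g\Big|\le C\|g-\Pi g\|_2\big(\|p-\Pi p\|_2+\|p-1\|_1^r\big).$$

*(iii) $1/k\le\tau_k\le1/k+C_d/k^2$, and $\tau_k=1/k$ if $r=1$.*

**Proof.** Let $\lambda$ be the smallest eigenvalue of $G=\sum_{i\in I_1}\psi(u_i)\psi(u_i)'$. We first show that

$$E[\lambda^{-2}|u_j]\le C,\qquad\text{and}\qquad E\lambda^{-1}\le C_d/m\ \text{ if }p=1. \tag{10}$$

Inverse moments of such matrices are also central in Holzmann and Meister (2026). We use a net and small ball argument, as in Mourtada (2022).

If $r=1$, then $\lambda=m$. Otherwise, let $\lambda_1$ be the corresponding eigenvalue for $m_1=(r-1)(D+4)$ points, and let $0<t\le1$. Take a $t$-net of the unit sphere in $\mathbb R^D$ with at most $Ct^{1-D}$ elements. If $\lambda_1\le t^2$, some $\gamma$ in the net has $|\gamma'\psi(u_i)|\le Ct$ at all $m_1$ points. Since $\sup_Q|\gamma'\psi|\ge1$, the Remez inequality bounds the probability of this at one point by $Ct^{1/(r-1)}$. Hence

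$$P(\lambda_1\le t^2)\le Ct^{1-D}t^{D+4}=Ct^5,$$

and $E\lambda_1^{-2}\le C$. The group $I_1$ contains $m_1$ points other than $u_j$, which gives the first bound in (10). For the second, $\lambda$ is at least a sum of $\lfloor m/m_1\rfloor$ copies of $\lambda_1$, and Jensen's inequality applies.

(i) We have $\hat g=\sum_{i\in I_1}L_iy_i$, where $L_i(u)=\psi(u)'G^{-1}\psi(u_i)$. As $\sum_i\|L_i\|_2^2=\mathrm{tr}\,G^{-1}$, it follows that $\|L_i\|_\infty\le C\lambda^{-1/2}$. Also $|\hat q|\le C_d$. Put

$$\Delta(P)=\int\omega P-\frac1m\sum_{j\in I_3}\omega(u_j)\hat q(u_j)P(u_j).$$

Then

$$3W_i=\Delta(L_i)+\omega(u_i)\hat q(u_i)/m. \tag{11}$$

The first term is computed in the rotation with $i\in I_1$, and the second in the rotation with $i\in I_3$. Now

$$|\Delta(L_i)|\le C\lambda^{-1/2}\Big(\|\omega\|_1+\frac1m\sum_{j\in I_3}|\omega(u_j)|\Big),$$

and the two factors are independent. The moment bounds follow from (10). Setting every $y_i=1$ in (5) gives $\sum_iW_i=\int\omega$.

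(ii) Set $y_i=g(u_i)$, and let $g^*=E\hat g$ and $q^*=E\hat q$. The groups are independent, so the mean of (5) minus $\int\omega g$ equals

$$\int\omega\,(g-g^*)(pq^*-1). \tag{12}$$

Let $e=g-\Pi g$. Least squares reproduces polynomials, so $g-g^*=e-E\sum_iL_ie(u_i)$. By (10), $\|g-g^*\|_2\le C\|e\|_2$.

Next, $E[\psi(u)'\psi(u_i)]=\Pi p(u)$, so $q^*=\sum_{j<r}(1-\Pi p)^j$. Consequently

$$pq^*-1=(p-\Pi p)q^*-(1-\Pi p)^r.$$

Here $|q^*|\le C_d$ and $\|1-\Pi p\|_\infty\le C_d\|1-p\|_1$. Apply the Cauchy–Schwarz inequality to (12).

(iii) Let $p=\omega=1$. Since $\sum_iW_i=1$,

$$\tau_k=E\sum_iW_i^2=\frac1k+E\sum_i(W_i-1/k)^2.$$

By (11), $W_i-1/k=\Delta(L_i)/3+(\hat q(u_i)-1)/k$. Both terms vanish if $r=1$.

In general, $\hat q(u)-1$ is a sum of $r-1$ bounded, centered U-statistics of orders below $r$. Its second moment is therefore at most $C_d/m$. It follows that $E|\Delta(\psi)|^2\le C_d/m$. Finally,

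$$\sum_{i\in I_1}\Delta(L_i)^2=\Delta(\psi)'G^{-1}\Delta(\psi),$$

and $\Delta(\psi)$ is independent of $G$. By (10), this sum has mean at most $C_d/m^2$. Adding the two contributions gives the claim. ■

The weights in (6) are $w_i=|B|W_i$ for $x_i$ inside $B$. They are zero for cutting points and discarded observations.

**Lemma 9** *Let Conditions 1 and 2 hold. Let $i^*=i$ for all $i$, or $i^*=i'$ for all $i$. Then $E\sum_iw_i^4\le Cn^{-3}$ and, for $\varphi\in L^1$,*

$$nE\sum_iw_i^2|\varphi(x_{i^*})|\le C\|\varphi\|_1,\qquad n\sum_iw_i^2\varphi(x_{i^*})\xrightarrow{p}c_k\int\frac{\omega^2\varphi}f. \tag{13}$$

**Proof.** Condition on $\mathcal G$ and use Lemma 8(i). The two expectations are at most $C\int E|B(x)|^3dx$ and $Cn\int E|B(x)|\,|\varphi(x)|dx$, respectively. Lemma 6(ii) gives both inequalities.

For the limit we may now take $\varphi$ bounded. Given $\mathcal G$, the sum has variance at most $Cn^2\sum_B|B|^4=o_p(1)$. Its mean is $n\sum_B|B|^2\mu_B$, where $\mu_B=E[\sum_{i\in B}W_i^2\varphi(x_{i^*})|\mathcal G]$.

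In $\mu_B$, replace in turn $\varphi_B$ by $\bar\varphi_B$, then $\omega_B$ by $\bar\omega_B$, and then $p_B$ by one. Each change is controlled by Lemma 8(i) and the Cauchy–Schwarz inequality. For the last, note that $\|\prod_{j\le k}p_B(u_j)-1\|_{L^2(Q^k)}\le C\,\mathrm{osc}_B(f)$. We obtain

$$|\mu_B-\tau_k\bar\omega_B^2\bar\varphi_B|\le Ce_B,\qquad e_B=\mathrm{osc}_B(\varphi)+\mathrm{osc}_B(\omega)+\mathrm{osc}_B(f).$$

Put $\chi=\omega^2\varphi/f^2$. Then $|\bar\omega_B^2\bar\varphi_B/\bar f_B^2-\bar\chi_B|\le Ce_B$ and $|B|=F(B)/\bar f_B$. The conditional mean thus differs from $\tau_kn\sum_BF(B)^2\bar\chi_B$ by at most $Cn\sum_B|B|^2e_B$. This is $o_p(1)$ by Lemma 7(ii) and the Cauchy–Schwarz inequality. Now apply Lemma 6(iii). ■

The final lemma conditions on the regressors, as is usual for matching estimators (Abadie and Imbens, 2006).

**Lemma 10** *Let Conditions 1 and 2 hold, and let $w_1,\ldots,w_n$ be any functions of the regressors. Suppose that the inequality in (13) holds with $i^*=i$, that $n\max_iw_i^2\xrightarrow{p}0$, and that $n\sum_iw_i^2v(x_i)\xrightarrow{p}V$ for a constant $V$. Then $n^{1/2}\sum_iw_i\varepsilon_i\xrightarrow{d}N(0,V)$.*

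**Proof.** Given the regressors, the terms are independent and centered. Put $v_K(x)=E[\varepsilon^2I(|\varepsilon|>K)|x]$. For each $K$, the conditional Lindeberg sum is at most $n\sum_iw_i^2v_K(x_i)$ with probability tending to one. This bound has mean at most $C\|v_K\|_1$, which tends to zero as $K\to\infty$. The Lindeberg condition thus holds in probability. The conditional characteristic functions then converge in probability, and bounded convergence completes the proof. ■

**Proof.** (of Theorem 1) Lowering the orders if necessary, assume $a+b=d/2$. Then $a,b\le r$, and at least one of them is less than $r$. Put $S_B=\sum_{i\in B}W_ig(x_i)$. Write $\hat\theta-\theta=N_1+R_1+R_2$, where

$$N_1=\sum_iw_i\varepsilon_i,\qquad R_1=\sum_B|B|\big(S_B-E[S_B|\mathcal G]\big),\qquad R_2=\sum_B|B|\Big(E[S_B|\mathcal G]-\int\omega_Bg_B\Big).$$

By Lemmas 9 and 10, $n^{1/2}N_1\xrightarrow{d}N(0,c_k\sigma^2)$ and $EN_1^2\le C\|v\|_1/n$.

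By Lemma 8(i), $S_B=\bar\omega_B\bar g_B+\sum_{i\in B}W_i(g(x_i)-\bar g_B)$, so $\mathrm{Var}[S_B|\mathcal G]\le C\,\mathrm{osc}_B(g)^2$. The blocks are conditionally independent. Lemma 7(ii) therefore shows that $nER_1^2$ is at most $C\|g\|_2^2$ and tends to zero.

By Lemma 8(ii), the Cauchy–Schwarz inequality and Lemma 7(i),

$$ER_2^2\le CE[U_fU_g]\le C\,\Omega(f)^2\,\Omega(g)^2. \tag{14}$$

For $0\le s\le r$, we have $h^{-2s}\min(1,h|\xi|)^{2r}\le|\xi|^{2s}$. If $s<r$, the left side also tends to zero for each $\xi$. Hence $\Omega(\varphi)\le Ch^s\|\varphi\|_{H^s}$, and dominated convergence gives $\Omega(\varphi)=o(h^s)$ when $s<r$. Since $h^{2(a+b)}=1/n$, it follows that $nER_2^2$ is bounded in terms of the stated norms and tends to zero.

This proves the normal limit and the Sobolev version of (ii). The statements about $c_k$ follow from Lemma 8(iii).

For the Hölder version, $\min(1,h|\xi|)^{2r}$ is at most $C_d$ times the average of $|e^{iz'\xi}-1|^{2r}$ over $|z|\le h$. By Plancherel's theorem, $\Omega(\varphi)$ is thus at most $C_d$ times the largest $L^2$ norm of an $r$-th difference of $\varphi$ with step $|z|\le h$. This is $O(h^s)$ for a compactly supported $\varphi\in\mathcal C^s$ with $s\le r$, so (14) again gives $ER_2^2\le C/n$. ■

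**Proof.** (of Theorem 2) Assume $a+b=1/2$, and let $F$ now denote the distribution function. Put $t_i=F(x_i)$, $\gamma=g\circ F^{-1}$ and $\nu=1/(f\circ F^{-1})$. For $0<s<1$, a function $\varphi\in L^2$ lies in $H^s$ exactly when

$$\iint|\varphi(t)-\varphi(t')|^2|t-t'|^{-1-2s}\,dt\,dt'<\infty.$$

Since $F$ is bi-Lipschitz, $\gamma\in H^b$ and $\nu\in H^a$. Also $\nu$ is bounded and $\theta=\int\gamma\nu$. With $t_{[n+1]}=1$, define

$$S=\sum_{i=1}^n\gamma(t_{[i]})\int_{t_{[i]}}^{t_{[i+1]}}\nu.$$

The first $n-1$ terms sum to the mean of $\tilde\theta$ given the regressors. The last is $o_p(n^{-1/2})$, because $\max_i|\gamma(t_i)|=o_p(n^{1/2})$.

*Mean of $S$.* The distance from $t$ to the nearest observation on its left has density $n(1-s)^{n-1}$ on $0<s<t$. Hence

$$ES=\int_0^1n(1-s)^{n-1}R(s)\,ds,\qquad R(s)=\int_s^1\nu(t)\gamma(t-s)\,dt.$$

The function $R$ is bounded and $R(0)=\theta$. It is enough to show that $R(s)-R(0)=o(s^{1/2})$, for then $ES-\theta=o(n^{-1/2})$.

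If $a,b<1/2$, the extensions of $\nu$ and $\gamma$ by zero keep their Sobolev orders. By Plancherel's theorem and dominated convergence,

$$|R(s)-R(0)|\le C\int\min(1,s|\xi|)\,|\mathcal F\nu|\,|\mathcal F\gamma|\,d\xi=o(s^{1/2}).$$

If $b=1/2$, write

$$R(s)-R(0)=\int_s^1\nu(t)\big(\gamma(t-s)-\gamma(t)\big)dt-\int_0^s\nu\gamma.$$

The $L^2$ modulus of continuity of an $H^{1/2}$ function is $o(s^{1/2})$, and $\nu\gamma\in L^2$. Both terms are therefore $o(s^{1/2})$ by the Cauchy–Schwarz inequality. If $a=1/2$, argue in the same way from $R(s)=\int_0^{1-s}\nu(t+s)\gamma(t)dt$.

*Variance of $S$.* Delete one observation at a time and apply the Efron–Stein inequality. With the convention $\gamma(t_{[0]})=0$,

$$\mathrm{Var}\,S\le CE\sum_{i=1}^n\big(\gamma(t_{[i]})-\gamma(t_{[i-1]})\big)^2(t_{[i+1]}-t_{[i]})^2.$$

Given one observation, the distance to its second neighbor on either side, or to the endpoint if there is none, has second moment at most $C/n^2$. Thus $\mathrm{Var}\,S\le C\|\gamma\|_2^2/n$. For Lipschitz $\gamma$ the displayed bound is $O(n^{-2})$. Since $S$ is linear in $\gamma$, approximation in $L^2$ gives $\mathrm{Var}\,S=o(1/n)$.

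The mean of $\tilde\theta$ given the regressors is therefore $\theta+o_p(n^{-1/2})$. The same holds for $\check\theta$, which averages $\tilde\theta$ and its mirror image.

*Noise.* For both estimators, the neighbor moment bound above gives the inequality in (13). The largest weight is $O_p(\log n/n)$.

To find the limit of $n\sum_iw_i^2v(x_i)$, approximate $v\circ F^{-1}$ in $L^1$ by a continuous function, as that inequality permits. Then approximate $\nu$ by a continuous $\nu_0$ with the same bound. The second step changes the sum by at most $C\|\nu-\nu_0\|_1$ in mean absolute value, because the spacing containing any fixed point has mean length at most $2/n$.

For continuous functions, represent the uniform spacings as normalized independent standard exponentials $e_i$. The law of large numbers gives the limit $E[e_1^2]\sigma^2=2\sigma^2$ for $\tilde\theta$. For $\check\theta$ it gives $E[(e_1+e_2)^2/4]\sigma^2=3\sigma^2/2$. Lemma 10 completes the proof. ■

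**Proof.** (of Theorem 3) For a square integrable $z=z(x,y)$, let $\hat V(z)$ be (7) with $z$ in place of $y$. Both $\hat V(z)$ and $c_k\int\omega^2\mathrm{Var}[z|x]/f$ are squared seminorms in $z$. By (13) and Condition 2, their expectations are at most $CE[z^2]$. By truncation, it suffices to treat bounded $y$.

Lemmas 8(i) and 7(ii) give $E\hat V(g)\le CnE\sum_B|B|^2\mathrm{osc}_B(g)^2\to0$. Given the regressors, $\hat V(\varepsilon)$ has mean $\frac n2\sum_iw_i^2(v(x_i)+v(x_{i'}))$ and variance at most $Cn^2\sum_iw_i^4$. By Lemma 9, these converge in probability to $c_k\sigma^2$ and zero. The triangle inequality for $\hat V^{1/2}$ gives the result. ■

**Proof.** (of Theorem 4) Suppose that $n^{1/2}(\theta_n^*-\theta)$ is bounded in probability at every point of $\mathcal M_{a,b}$. For integer $A\ge1$, consider the set of pairs satisfying

$$P\big(n^{1/2}|\theta_n^*-\theta|>A\big)\le1/4\quad\text{for all }n. \tag{15}$$

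These sets are closed by Fatou's lemma, and they cover the complete space $\mathcal M_{a,b}$. By Baire's theorem, (15) holds for some $A$ throughout a nonempty open set $O$. Choose $(f_0,g_0)\in O\cap\mathcal S$, with distribution $P_0$ and parameter $\theta_0$.

*Perturbations.* Put $t=4(A+8)$, and let $\kappa>0$ be a constant chosen below. In this proof, $1/h=\lceil(\kappa n)^{1/d}\rceil$. Take a smooth $\phi$ supported in the interior of $Q$, with $\int\phi=0$ and $\int\phi^2=1$. Place a rescaled copy $\phi_j$, of unchanged height, in each of the $h^{-d}$ grid cubes of side $h$. For independent uniform signs $s_j$, let $\phi_s=\sum_js_j\phi_j$. Define

$$\eta^2=tn^{-1/2}h^{-(a+b)},\qquad\epsilon=\eta h^a,\qquad\delta=\eta h^b,$$

$$f_s=f_0+\epsilon\phi_s,\qquad g_s^\pm=g_0\pm\delta\phi_s/f_s.$$

Then $\epsilon\delta=tn^{-1/2}$. In case (i), $\eta\to0$. In case (ii), $\eta^2\to t\kappa^{1/2}$. In both cases $\epsilon,\delta\to0$.

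The derivatives of order $j$ of $\phi_s$ and $\phi_s/f_s$ are $O(h^{-j})$. By interpolation, for large $n$ the perturbed pairs are within $C\eta$ of $(f_0,g_0)$, where $C$ does not depend on $\kappa$. They therefore lie in $O$ for large $n$, provided in case (ii) that $\kappa$ is small.

Their likelihood ratios to $P_0$ for one observation, and their parameters, are

$$1+\frac{\phi_s(x)}{f_0(x)}\Big(\epsilon\pm\frac{\delta y}{1+yg_0(x)}\Big), \tag{16}$$

$$\theta_s^\pm=\theta_0\pm\delta\int\frac{\phi_s}{f_0}\mp\frac t{n^{1/2}}\int\frac{\phi_s^2}{f_sf_0}. \tag{17}$$

The last integral is at least $1/4$. Let $\bar P^\pm$ be the laws of the sample, averaged over the signs.

*Case (i).* The middle term in (17) has mean zero and variance $O(\delta^2h^d)=o(1/n)$ over the signs. By (15), the sign of $\theta_n^*-\theta_0$ distinguishes $\bar P^+$ from $\bar P^-$ with each error probability at most $1/4+o(1)$. Their total variation distance is thus at least $1/2-o(1)$.

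On the other hand, the grid cubes have the same probabilities under all the perturbed pairs. Given the allocation of observations to cubes, both mixtures are products over cubes. By (16), a cube with $N$ observations contributes the likelihood ratio $H(\epsilon,\pm\delta)$, where

$$H(\epsilon,\delta)=\frac12\sum_{s=\pm1}\prod_{i=1}^N\big(1+s(\epsilon\alpha_i+\delta\beta_i)\big)$$

and the $\alpha_i,\beta_i$ are bounded. For large $n$, all factors lie in $[1/2,3/2]$.

Because $H(\epsilon,\delta)=H(-\epsilon,-\delta)$, the difference $H(\epsilon,\delta)-H(\epsilon,-\delta)$ is half of a mixed second difference of $H$. Its absolute value is therefore at most $C\epsilon\delta N(N-1)(3/2)^N$. Since $H\ge2^{-N}$, the squared Hellinger distance for this cube is at most $C\epsilon^2\delta^2N(N-1)5^N$.

For $\kappa\ge1$, $N$ is binomial with mean at most $2nh^d\le2$. Hence $E[N(N-1)5^N]\le Cn^2h^{2d}$. Summing over cubes bounds the squared Hellinger distance between the mixtures by

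$$C\epsilon^2\delta^2n^2h^d\le Ct^2/\kappa.$$

For large $\kappa$, this contradicts the total variation bound.

*Case (ii).* We first show that $g_0$ can be chosen so that, along a subsequence and under $P_0$,

$$n^{1/2}(\theta_n^*-\theta_0)-Z_n\xrightarrow{p}0,\qquad Z_n=n^{-1/2}\sum_i\frac{y_i-g_0(x_i)}{f_0(x_i)}. \tag{18}$$

Let $g_\mu=\tanh(\mathrm{artanh}\,g_0+\mu/f_0)$. For small $|\mu|$, the pairs $(f_0,g_\mu)$ lie in $O\cap\mathcal S$. They form a smooth parametric model with score $(y-g_\mu)/f_0$ and information

$$\sigma_\mu^2=\int(1-g_\mu^2)/f_0=d\theta_\mu/d\mu.$$

By hypothesis, the normalized error has limit $N(0,\sigma_\mu^2)$ at each such $\mu$. Lemma 8.10 of van der Vaart (1998) then provides a subsequence with the following property. For almost every $(\mu,z)$, the law of $n^{1/2}(\theta_n^*-\theta_{\mu+z/\sqrt n})$ under the parameter $\mu+z/\sqrt n$ converges to that same limit.

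Fix a $\mu$ for which this holds for almost every $z$, and rename $g_\mu$ as $g_0$. Along a further subsequence, $(n^{1/2}(\theta_n^*-\theta_0),Z_n)$ converges under $P_0$ to a pair $(T,Z)$ with $N(0,\sigma_0^2)$ marginals. Le Cam's third lemma gives

$$E\big[T\exp(zZ-z^2\sigma_0^2/2)\big]=z\sigma_0^2$$

for almost every $z$, and hence for all $z$ by continuity. Differentiating at zero gives $E[TZ]=\sigma_0^2$. Thus $T=Z$, which proves (18).

Now form the perturbations around this pair, with $\kappa$ small and fixed. Let $\pi_j$ be the $P_0$ second moment of the part of (16) involving $\phi_j$, with the plus sign. Since $\epsilon=\delta$, we have $\pi_j\le C\epsilon^2h^d$. Therefore

$$E_0\Big(\frac{d\bar P^+}{dP_0^n}\Big)^2=E\Big(1+\sum_js_j\pi_j\Big)^n\le\exp\Big(\frac{n^2}2\sum_j\pi_j^2\Big)\le\exp(Ct^2/\kappa).$$

By the Cauchy–Schwarz inequality, (18) also holds under $\bar P^+$.

Under $(f_s,g_s^+)$, the statistic $Z_n$ has mean $E_sZ_n=n^{1/2}\delta\int\phi_s/f_0$ and variance at most $9$. By (17) and (18), under the joint law of the signs and the sample,

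$$n^{1/2}(\theta_n^*-\theta_s^+)\ge(Z_n-E_sZ_n)+A+8+o_p(1).$$

By Chebyshev's inequality, the right side exceeds $A$ with probability at least $3/4-o(1)$ along the subsequence. This contradicts (15). ■

**Proof.** (of Corollary 5) Let $\pi_j=P(x\in S_j)$. Given which observations fall in each piece, the subsamples are independent and each is iid. The transformed regressor in piece $j$ has density $(f\circ\Phi_j)|\det\nabla\Phi_j|/\pi_j$ and conditional mean $g\circ\Phi_j$.

Smooth changes of variable and smooth multipliers preserve Sobolev spaces, so Conditions 1 through 3 hold. The parameter for this piece is $\int_{S_j}\omega g$, and its efficiency bound is $\pi_j\int_{S_j}\omega^2v/f$. Since $n_j/n\to\pi_j$ almost surely, Theorems 1 and 3 give the result. ■
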